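\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\numberwithin{equation}{section}

\newcommand{\X}{\mathcal X}
\newcommand{\K}{\mathcal K}
\newcommand{\A}{\mathcal A}
\newcommand{\Can}{\mathcal C}
\newcommand{\Rap}{R_{\mathrm{ap},\varepsilon}}
\newcommand{\Cap}{C_{\mathrm{ap},\varepsilon}}
\newcommand{\sap}{\sigma_{\mathrm{ap}}}
\newcommand{\bS}{\boldsymbol\Sigma^0}
\newcommand{\bP}{\boldsymbol\Pi^0}
\newcommand{\per}{\operatorname{per}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\step}[1]{\par\smallskip\noindent\textbf{#1}}

\title[Sharp SCI Bounds For Koopman Approximate Point Spectra]{Sharp SCI Bounds For Koopman Approximate Point Spectra In $L^p$ For $1\le p\le\infty$}
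\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how many limits general algorithms need, in the worst case, to compute the approximate point spectrum of a Koopman operator on $L^p(\X,\omega)$ from point evaluations of a continuous map. Here $\X$ is a compact metric space, $\omega$ is a finite Borel measure and $1\le p\le\infty$. We also treat the regularized and closed $\varepsilon$-pseudospectra. On $L^\infty$ the two pseudospectra coincide, and the spectrum is computable in five limits, or in four if a modulus of continuity is prescribed. For measure-preserving maps two limits suffice for every $p$. One limit suffices, with no modulus, if finitely many exact evaluations determine a state. On the Cantor space, with a H\"older modulus and $0<\varepsilon<1/24$, we prove that all the bounds are optimal. Optimality of the two-limit bound for measure-preserving maps is proved for evaluations of finite precision. These results extend and sharpen Sorg's upper bounds for $1<p<\infty$. They also settle his no-modulus sharpness problem, whose answer depends on the oracle.
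\end{abstract}

\maketitle

\begin{center}\small
\textbf{Keywords:} Koopman operators $\cdot$ approximate point spectrum $\cdot$ pseudospectra $\cdot$ $L^\infty$ $\cdot$ Borel hierarchy $\cdot$ Solvability Complexity Index
\end{center}

\tableofcontents

\section{Introduction}

A map $F:\X\to\X$ acts linearly on observables through its Koopman operator $\K_Ff=f\circ F$ \cite{Koo31}. Spectra of this operator are now widely used to analyse dynamics from data \cite{Mez05}, and residual methods approximate them with guarantees \cite{CT24}. Such methods often involve several successive limits. The least possible number of limits is the \emph{Solvability Complexity Index} (SCI) of the problem \cite{Han11,BCHNS}.

For $L^2$, Colbrook, Mezi\'c and Stepanenko \cite{CMS24} obtained upper bounds for the approximate point spectrum $\sap$ on four classes of continuous maps. The classes are distinguished by whether a modulus of continuity $\alpha$ is prescribed and whether the measure is preserved. They also excluded single-limit algorithms on classes of disc and interval maps. Boull\'e, Colbrook and Conradie \cite{BCC25} proved a three-limit lower bound in the different setting of reproducing kernel Hilbert spaces.

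Sorg \cite[Theorem~5.2]{Sor25} proved upper bounds on the same four classes for $1<p<\infty$. He treated three targets: $\sap$, the regularized pseudospectrum $\Rap$ and the closed pseudospectrum $\Cap$. His lower witnesses exclude finite algorithms and, for $\Cap$, one limit with error control from above. For measure-preserving maps his bound for $\sap$ is $\Pi_3^G$, and he asked whether this problem lies outside $\Pi_2^G$ \cite[Problem~5.9]{Sor25}. The sequel \cite{Sor26} carries the upper bounds over to $L^1$. For the approximate point targets on the nonseparable space $L^\infty$ it proves obstructions, and to our knowledge no finite bound on their SCI was known. This leaves the question
\[
\textbf{Q:}\quad\text{How many limits do the three targets require on }L^p,\ 1\le p\le\infty\,?
\]

\begin{table}[h]
\[
\begin{array}{c|c|cccc}
&\text{target}&\Omega_\X&\Omega_\X^\alpha&\Omega_\X^m&\Omega_\X^{\alpha,m}\\ \hline
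&\Rap&\Sigma_2^G&\Sigma_1^G&\Sigma_2^G&\Sigma_1^G\\
1\le p<\infty&\Cap&\Pi_3^G&\Pi_2^G&\Sigma_2^G&\Sigma_1^G\\
&\sap&\Pi_3^G&\Pi_2^G&\Sigma_2^G&\Sigma_1^G\\ \hline
p=\infty&\Rap=\Cap&\Sigma_4^G&\Sigma_3^G&\Sigma_2^G&\Sigma_1^G\\
&\sap&\Pi_5^G&\Pi_4^G&\Sigma_2^G&\Sigma_1^G
\end{array}
\]
\caption{The classification. Superscripts $\alpha$ and $m$ indicate a prescribed modulus and measure preservation.}\label{tab}
\end{table}

Our answer is Table~\ref{tab}. Its entries are upper bounds on every compact metric space (Theorem~\ref{thm:upper}). They are optimal on the Cantor space with Bernoulli measure, for $\alpha(t)=\sqrt{2t}$ and $0<\varepsilon<1/24$ (Theorem~\ref{thm:lower}). For the column $\Omega_\X^m$, optimality refers to evaluations of finite precision. The main new points are the following.

\begin{enumerate}
\item \emph{The endpoint $p=\infty$.} The SCI of $\sap$ is finite. Its worst-case value is exactly five, and exactly four with a prescribed modulus. A weak-$*$ formula for the lower norm replaces dense trial spaces. Moreover, $\Cap=\Rap$ for every Koopman operator on $L^\infty$.
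\item \emph{The closed target.} For every finite $p$, the extra limit that \cite{Sor25} spends on $\Cap$ cannot be removed, with or without a modulus.
\item \emph{Measure-preserving maps.} The bounds $\Pi_3^G$ and $\Pi_2^G$ of \cite{Sor25} for $\sap$ drop to $\Sigma_2^G$ and $\Sigma_1^G$, the classes known for $p=2$ from \cite{CMS24}. If finitely many exact evaluations determine a state, all three targets lie in $\Sigma_1^G$ \emph{without any modulus}. Sorg's problem therefore has a negative answer for such oracles. We show that it has a positive answer on the Cantor space under finite precision.
\end{enumerate}

Several ideas come from earlier work. Tagged quadrature, and witnesses built from shrinking invariant blocks, are taken from \cite{Sor25,Sor26}. Perturbations that respect finitely many observations are central to \cite{CMS24}. The link between SCI lower bounds and the Borel hierarchy is due to Colbrook \cite{Col24}. Further attributions are given where they are needed.

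\section{Preliminaries And Definitions}

\subsection{General Algorithms And Towers}

We use the framework of \cite{CMS24,Sor25}. A problem consists of an input class $\Omega$, a set $\Lambda$ of complex-valued functions on $\Omega$ called queries, and a map $\Xi:\Omega\to\mathcal M_H$. Here $\mathcal M_H$ is the space of non-empty compact subsets of $\mathbb C$ with the Hausdorff metric.

A map $\Gamma$ on $\Omega$ is a \emph{general algorithm} if every input $F$ has a finite set $\Lambda_\Gamma(F)\subset\Lambda$ with the following property: any $F'$ that gives the same answers to these queries satisfies $\Lambda_\Gamma(F')=\Lambda_\Gamma(F)$ and $\Gamma(F')=\Gamma(F)$. A \emph{tower of height $k$} is a family of general algorithms, its base algorithms, such that
\[
\Xi(F)=\lim_{n_k\to\infty}\cdots\lim_{n_1\to\infty}\Gamma_{n_k,\dots,n_1}(F)\qquad(F\in\Omega).
\]
The SCI is the least height of a tower. Write $\Gamma_n$ for the result of the $k-1$ inner limits when $n_k=n$. The problem lies in $\Sigma_k^G$, respectively $\Pi_k^G$, if some tower of height $k$ satisfies, for all $n$ and $F$,
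\[
\Gamma_n(F)\subset\Xi(F)+2^{-n}\overline{\mathbb D},\qquad\text{respectively}\qquad\Xi(F)\subset\Gamma_n(F)+2^{-n}\overline{\mathbb D}.
\]
A problem of SCI at most $k-1$ lies in both classes. Hence a problem that lies in exactly one of them has SCI equal to $k$.

\subsection{Quantifiers And Borel Classes}

A \emph{test} is a general algorithm with values true and false. A condition on $F$ has \emph{level $k$} if it is equivalent to
\[
\exists n_1\,\forall n_2\,\exists n_3\cdots\ T_{n_1,\dots,n_k}(F)
\]
for some family of tests. A countable disjunction of conditions of level $k$ has level $k$.

\begin{lemma}[Towers from quantifiers]\label{lem:levels}
Suppose that $1\in\Xi(F)$ for all $F$. Suppose also that the condition $\Xi(F)\cap B\ne\emptyset$ has level $k$ for every open disc $B$ with rational centre and radius. Then $\Xi\in\Sigma_k^G$.
\end{lemma}

\begin{proof}
Say that a map from $\Omega$ into a countable set has height $0$ if it is a general algorithm. Say that it has height $h\ge1$ if, at each input, it is the eventual value of a fixed sequence of maps of height $h-1$ into the same set.

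By induction, a function of finitely many maps of height $h$ has height $h$. A condition with $h$ quantifiers in front of a test has height $h$, as one sees by bounding the outermost quantifier. Next, let $T_1,T_2,\dots$ be conditions of height $h$, at least one of which holds at each input. Then the least $m$ for which $T_m(F)$ holds has height $h$. For $h=0$, search sequentially. For $h\ge1$, write $T_m=\lim_nT_{m,n}$ and take the least $m\le n$ for which $T_{m,n}(F)$ holds, with default value $n$.

Write $\Xi(F)\cap B\neq\emptyset$ as $\exists m\,T_{B,m}(F)$, with $T_{B,m}$ of height $k-1$, and enumerate the pairs $(B,m)$. For each of the first $n$ pairs at which $T_{B,m}(F)$ holds, find the first pair $(B',m')$ such that $B'\subset B$, the radius of $B'$ is below $2^{-n}$, and $T_{B',m'}(F)$ holds. Such a pair exists. Let $\Gamma_n(F)$ consist of $1$ and the centres of these discs $B'$.

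Then $\Gamma_n$ has height $k-1$ and $\Gamma_n(F)\subset\Xi(F)+2^{-n}\overline{\mathbb D}$. Every rational disc that meets $\Xi(F)$ also meets $\Gamma_n(F)$ for all large $n$. By compactness, $\Gamma_n(F)\to\Xi(F)$.
\end{proof}

Let $\Can=\{0,1\}^{\mathbb N}$. We write $\bS_k,\bP_k$ for its Borel classes and $\bP_0$ for its clopen sets. For $k\ge1$, neither of $\bS_k$ and $\bP_k$ contains the other \cite[\S22]{Kec95}.

\begin{lemma}[Borel obstruction]\label{lem:borel}
Consider a tower of height $k$ and inputs $(F_a)_{a\in\Can}$ such that $a\mapsto\Gamma(F_a)$ is locally constant for every base algorithm $\Gamma$.
\begin{enumerate}
\item[i)] For a $\Sigma_k^G$-tower and an open disc $B$, the set $\{a:\Xi(F_a)\cap B\ne\emptyset\}$ is $\bS_k$.
\item[ii)] For a $\Pi_k^G$-tower and $z\in\mathbb C$, the set $\{a:z\in\Xi(F_a)\}$ is $\bP_k$.
\end{enumerate}
\end{lemma}

\begin{proof}
A pointwise limit of $\bS_j$-measurable functions is $\bS_{j+1}$-measurable. Hence $\delta_n(a):=\dist(z,\Gamma_n(F_a))$ is $\bS_k$-measurable. For $B=B(z,t)$, the set in i) is $\bigcup_n\{\delta_n<t-2^{-n}\}$. The set in ii) is $\bigcap_n\{\delta_n\le2^{-n}\}$.
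\end{proof}

\section{Koopman Framework On \texorpdfstring{$L^p(\X,\omega)$}{Lp}}

\subsection{Input Classes, Oracles And Targets}

Let $\X$ be a compact metric space, let $\omega\ne0$ be a finite Borel measure on $\X$, and let $1\le p\le\infty$. The class $\Omega_\X$ consists of the continuous maps $F:\X\to\X$ for which $F_\#\omega$ has a bounded density $\rho_F$ with respect to $\omega$. The subclass $\Omega_\X^\alpha$ consists of the maps with a given modulus of continuity $\alpha$. The subclass $\Omega_\X^m$ is defined by $F_\#\omega=\omega$, and $\Omega_\X^{\alpha,m}=\Omega_\X^\alpha\cap\Omega_\X^m$.

As in \cite{Sor25}, fix a countable family $\A\subset C(\X)$ that separates points. The queries are
\[
F\mapsto\varphi(F(x)),\qquad x\in\X,\ \varphi\in\A.
\]
With \emph{exact information} these values are returned exactly. With \emph{$\Delta_1$-information} one can only request approximations of error at most $2^{-n}$, and a tower must work for every choice of approximations. We call $\A$ \emph{resolving} if some finite subfamily separates points. This holds, for instance, if $\X\subset\mathbb R^d$ and $\A$ contains the coordinates.

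Put $\nu_F(z)=\nu_{F,p}(z):=\inf_{\|f\|_p=1}\|(\K_F-z)f\|_p$. This function is $1$-Lipschitz, vanishes at $1$ and tends to infinity with $|z|$. For $\varepsilon>0$ the targets are
\[
\Rap=\overline{\{\nu_F<\varepsilon\}},\qquad\Cap=\{\nu_F\le\varepsilon\},\qquad\sap=C_{\mathrm{ap},0}=\{\nu_F=0\}.
\]
The first two differ precisely when $\nu_F$ has a local minimum, not necessarily strict, with value $\varepsilon$. The following fact goes back to Globevnik \cite{Glo76}; see also \cite{Sha08}.

\begin{lemma}\label{lem:glob}
The function $\nu_F$ has no local minimum in the unbounded component of the resolvent set of $\K_F$.
\end{lemma}

\begin{proof}
On this component $1/\nu_F(z)=\|(\K_F-z)^{-1}\|$. Suppose this norm has a local maximum at $z_0$, and let $\ell$ be a norming functional for $(\K_F-z_0)^{-1}$. By the maximum modulus principle, $\ell((\K_F-z)^{-1})$ is a non-zero constant on the component. But it tends to $0$ at infinity.
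\end{proof}

\subsection{Measure-Preserving Maps}

Let $E_q$ be the set of $q$-th roots of unity, and let $\kappa_q(z)$ be the lower norm at $z$ of the cyclic shift on $\ell^p(\mathbb Z/q\mathbb Z)$. Put $E_\infty=\mathbb T$ and $\kappa_\infty(z)=||z|-1|$. For finite $q$ the function $\kappa_q$ vanishes exactly on $E_q$, and
\begin{equation}\label{eq:kappa}
\kappa_\infty(z)\le\kappa_q(z)\le\dist(z,E_q)\le\kappa_\infty(z)+\pi/q,\qquad\kappa_{q'}\le\kappa_q\ \text{ if }q\mid q'.
\end{equation}
Let $\per(x)$ be the least period of $x$ under $F$, with value $\infty$ if $x$ is not periodic. Fix a dense sequence $(\xi_i)$ in $S=\operatorname{supp}\omega$. The next result is a quantitative form of the classical relation between periods and spectrum; see \cite{Nad98} for invertible maps on $L^2$.

\begin{proposition}[Period formula]\label{prop:period}
For $F\in\Omega_\X^m$ and $1\le p\le\infty$,
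\[
\nu_F(z)=\inf_i\kappa_{\per(\xi_i)}(z).
\]
Consequently $\sap=\overline{\bigcup_iE_{\per(\xi_i)}}$ is independent of $p$, one has $\nu_{F,2}(z)=\dist(z,\sap)$, and $\Cap=\Rap$ for all $\varepsilon>0$.
\end{proposition}

\begin{proof}
The operator $\K_F$ is an isometry, so $\nu_F\ge\kappa_\infty$. Also $F(S)\subset S$.

\step{Step 1: unbounded or infinite periods.}
In this case the infimum equals $\kappa_\infty$ by \eqref{eq:kappa}. Given $n$, choose $\xi_i$ with period above $2n$. For a small open neighbourhood $B$ of $\xi_i$, the sets $F^{-j}B$, $0\le j\le2n$, are disjoint and have equal positive measure. For $\zeta\in\mathbb T$ put
\[
f=\sum_{j=0}^{2n}\min(j,2n-j)\,\zeta^{-j}\mathbf 1_{F^{-j}B}.
\]
Then $|\K_Ff-\zeta f|$ equals $1$ on $2n$ of these sets and vanishes elsewhere, while $|f|\ge n/2$ on at least $n$ of them. Thus $\nu_F(\zeta)\le4/n$. So $\nu_F$ vanishes on $\mathbb T$, and the Lipschitz property gives $\nu_F=\kappa_\infty$.

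\step{Step 2: bounded periods.}
Now $F^N=\mathrm{id}$ on $S$ for some $N$. For $x\in S$ and finite $p$,
\[
\sum_{j<N}|f(F^{j+1}x)-zf(F^jx)|^p\ge\kappa_{\per(x)}(z)^p\sum_{j<N}|f(F^jx)|^p .
\]
Integration gives $\nu_F\ge\inf_{x\in S}\kappa_{\per(x)}$. For $p=\infty$, use maxima and essential suprema instead.

Conversely, let $x\in S$ have period $q$. Choose an open $B\ni x$ with $B\cap F^{-j}B=\emptyset$ whenever $0<j<N$ and $q\nmid j$. Put $E=S\cap\bigcup_{k\ge0}F^{-kq}B$. The sets $S\cap F^{-j}E$, $0\le j<q$, are disjoint, have equal positive measure and are permuted cyclically. Hence $\nu_F\le\kappa_q$.

Every point of $B\cap S$ has period divisible by $q$, and $B$ contains some $\xi_i$. By \eqref{eq:kappa}, the infimum over $S$ therefore equals the infimum over the $\xi_i$.

\step{Step 3: consequences.}
The assertions on $\sap$ follow, since $\kappa_q=\dist(\cdot,E_q)$ for $p=2$. In Step~1, $\nu_F=\kappa_\infty$ has no positive local minimum. In Step~2 the spectrum is finite and equals $\sap$, so Lemma~\ref{lem:glob} applies.
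\end{proof}

\subsection{The Two Pseudospectra Agree On \texorpdfstring{$L^\infty$}{L-infinity}}

We pass to the Gelfand space and to measures on it, as is customary for composition operators; see, e.g., \cite{KO21}.

\begin{theorem}\label{thm:CR}
For $p=\infty$, every $F\in\Omega_\X$ and every $\varepsilon>0$, one has $\Cap=\Rap$.
\end{theorem}

\begin{proof}
Identify $L^\infty(\omega)$ with $C(Z)$, where $Z$ is compact Hausdorff. Since $\K_F$ is a unital $*$-endomorphism, $\K_Ff=f\circ\psi$ for a continuous $\psi:Z\to Z$. Suppose that $\nu_F$ has a local minimum at $z_0$ with $\nu_F(z_0)>0$.

The spectrum lies in $\overline{\mathbb D}$ and its boundary lies in $\sap$. So Lemma~\ref{lem:glob} excludes $|z_0|\ge1$. If $z_0=0$, then $\K_F$ is injective, hence isometric, and $\nu_F(0)=1$. But $\nu_F(t)\le1-t$ for $0<t<1$, so this case is excluded too.

From now on $z$ is near $z_0$, so that $r:=|z|\in(0,1)$ and $\nu_F(z)>0$. Put
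\[
\beta=\frac1{1-r},\qquad\tau(s)=\frac{1+s}r,\qquad\gamma_q=\frac{1+r+\dots+r^{q-1}}{|1-z^q|}\le\beta,\qquad Y=\bigcap_k\psi^k(Z).
\]
The set $Y$ is forward invariant and contains all periodic points. We have
\[
1/\nu_F(z)=\sup_{x\in Z}M_x(z),\qquad M_x(z):=\sup\{|f(x)|:\|f\circ\psi-zf\|\le1\}.
\]

\step{Step 1: reduction to one orbit.}
Let $O=\{\psi^jx:j\ge0\}$. Call a bounded function $g$ on $O$ admissible if $|g\circ\psi-zg|\le1$ on $O$ and $|g|\le\beta$ on $O\cap Y$. We claim that $M_x$ is the supremum of $|g(x)|$ over admissible $g$.

If $\|f\circ\psi-zf\|\le1$, then $|f\circ\psi^k|\le r^k\|f\|+\beta$ for all $k$. So $f|_O$ is admissible, which gives one inequality.

For the other, Hahn--Banach provides a Radon measure $\mu$ with $\|\mu\|=M_x$ and $\psi_\#\mu-z\mu=\delta_x$. Let $a$ and $\mu'$ be the restrictions of $\mu$ to $O$ and to $Z\setminus O$. Let $b$ be the restriction of $\psi_\#\mu'$ to $O$. Off $O$ we have $\psi_\#\mu'=z\mu'$. Hence $\|\mu'\|\ge r\|\mu'\|+\|b\|$, that is, $\beta\|b\|\le\|\mu'\|$.

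The measure $b$ is carried by $Y$. Indeed, let $y\in O\setminus Y$ and $E=\psi^{-1}\{y\}\setminus O$. The sets $\psi^{-k}E$ avoid $O$, so $\mu(\psi^{-k}E)=z^k\mu(E)$. They are empty for large $k$, whence $b\{y\}=\mu(E)=0$.

On $O$ we have $\delta_x=\psi_\#a-za+b$. Every admissible $g$ therefore satisfies $|g(x)|\le\|a\|+\beta\|b\|\le\|\mu\|$, proving the claim.

\step{Step 2: evaluation of $M_x$.}
The orbit meets $Y$. Otherwise it is infinite, every function $g(\psi^jx)=cz^j$ is admissible, and $M_x=\infty$. Let $n$ be the first time at which the orbit enters $Y$. If it is finite, suppose that it reaches a cycle of length $q$ after $m$ further steps. Then
\begin{equation}\label{eq:Mx}
M_x=\tau^n(\beta)\ \text{ if $O$ is infinite},\qquad M_x=\tau^n\bigl(\min\{\beta,\tau^m(\gamma_q)\}\bigr)\ \text{ otherwise}.
\end{equation}
To see this, note that on a $q$-cycle
\[
(1-z^q)g(c)=\sum_{j<q}z^{q-1-j}(g\circ\psi-zg)(\psi^jc),
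\]
and the residuals can be prescribed freely. So the largest possible value of $|g(c)|$ is $\gamma_q$, and the bound $\beta$ holds automatically on the cycle. On an infinite orbit, $g(\psi^jx)=\beta(z/r)^j$ for $j\ge n$ attains the bound $\beta$.

Now work backwards along the orbit. If $|g(\psi y)|=s$, the residual constraint at $y$ permits exactly the moduli $|g(y)|\ge0$ between $(s-1)/r$ and $\tau(s)$. When $s\le\beta$, this range contains $\min\{\beta,\tau(s)\}$. This proves \eqref{eq:Mx}.

\step{Step 3: there is no local maximum.}
Choose points $x$ along which $M_x(z_0)\to1/\nu_F(z_0)$. Since $\tau(s)\ge s+1$, the entry times $n$ are bounded. If $m+q\to\infty$, the second expression in \eqref{eq:Mx} tends to the first, for each $z$. Passing to a subsequence, we obtain a function $M(z)$ of one of the two forms in \eqref{eq:Mx} with $M\le1/\nu_F$ near $z_0$ and equality at $z_0$. So $M$ has a local maximum at $z_0$.

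The function $\tau^n(\beta)=\sum_{k\ge-n}r^k+\sum_{k=1}^nr^{-k}$ is strictly convex in $r$, so it has no local maximum along a ray. This excludes the first form. It also excludes the second form if $z_0^q$ is positive, since then $\gamma_q=\beta$ along the ray through $z_0$.

In the remaining case, an arbitrarily small rotation of $z_0$ strictly increases $\gamma_q$. If $\tau^m(\gamma_q)<\beta$ at $z_0$, this increases $M$. Otherwise it leaves $M$ unchanged and leads to a point near which $M=\tau^n(\beta)$. A small radial move then increases $M$. Each case contradicts local maximality.
\end{proof}

\section{Residual Towers In \texorpdfstring{$L^p(\X,\omega)$}{Lp}}

Unless stated otherwise, this section applies to both exact information and $\Delta_1$-information.

\subsection{Quadrature Tests}

\begin{lemma}\label{lem:quad}
Let $\Phi(F)$ be a continuous real function of finitely many integrals $\int\Psi(x,F(x))\,d\omega(x)$ with $\Psi\in C(\X\times\X)$. Then the condition $\Phi(F)<t$ has level $2$ on $\Omega_\X$ and level $1$ on $\Omega_\X^\alpha$.
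\end{lemma}

\begin{proof}
By Stone--Weierstrass, $\Psi(x,\cdot)$ is a uniform limit of polynomials in members of $\A$ and their conjugates. So finitely many queries give $\Psi(x,F(x))$ to any prescribed accuracy. Tagged Riemann sums of vanishing mesh now yield general algorithms $\Phi_m$ with $\Phi_m(F)\to\Phi(F)$. Thus $\Phi(F)<t$ if and only if $\exists N\,\forall m\ge N:\Phi_m(F)<t-1/N$.

On $\Omega_\X^\alpha$ the integrands are equicontinuous, so $|\Phi_m-\Phi|\le e_m$ for a null sequence $(e_m)$ independent of $F$. The condition then reads $\exists m:\Phi_m(F)+e_m<t$.
\end{proof}

\subsection{Weak-\texorpdfstring{$*$}{*} Residuals}

Let $(f_l)$ be dense in the closed unit ball of $C(\X)$. Let $(u_i)$ be continuous functions forming a dense sequence in the closed unit ball of $L^1(\omega)$. With $\langle f,u\rangle=\int fu\,d\omega$, define
\[
\Phi_{i,k}(f):=\max_{j\le k}|\langle(\K_F-z)f,u_j\rangle|+(1+|z|)\bigl(1-|\langle f,u_i\rangle|\bigr).
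\]

\begin{proposition}[Lower norm on $L^\infty$]\label{prop:weak}
For $F\in\Omega_\X$,
\[
\nu_{F,\infty}(z)=\inf_i\,\sup_k\,\inf_l\,\Phi_{i,k}(f_l).
\]
\end{proposition}

\begin{proof}
The closed unit ball $\mathfrak B$ of $L^\infty(\omega)$ is weak-$*$ compact. By Lusin's theorem, $(f_l)$ is weak-$*$ dense in it. Since $F_\#(u\omega)\ll\omega$ for $u\in L^1$, each $\Phi_{i,k}$ is weak-$*$ continuous. Hence $\inf_l\Phi_{i,k}(f_l)=\min_{\mathfrak B}\Phi_{i,k}$. These functions increase with $k$, so compactness gives
\[
\sup_k\min_{\mathfrak B}\Phi_{i,k}=\min_{f\in\mathfrak B}\Bigl[\|(\K_F-z)f\|_\infty+(1+|z|)(1-|\langle f,u_i\rangle|)\Bigr].
\]
The infimum over $i$ is therefore
\[
\inf_{f\in\mathfrak B}\Bigl[\|(\K_F-z)f\|_\infty+(1+|z|)(1-\|f\|_\infty)\Bigr].
\]
Unit vectors show that this is at most $\nu:=\nu_{F,\infty}(z)$. Since $\nu\le1+|z|$, the bracket is at least $\nu\|f\|_\infty+\nu(1-\|f\|_\infty)=\nu$.
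\end{proof}

\begin{corollary}\label{cor:levels}
Let $t>0$. For finite $p$, the condition $\nu_F(z)<t$ has level $2$ on $\Omega_\X$ and level $1$ on $\Omega_\X^\alpha$. For $p=\infty$ it has levels $4$ and $3$, respectively.
\end{corollary}

\begin{proof}
For finite $p$, density of $C(\X)$ and homogeneity turn the condition into
\[
\exists l:\ \int\bigl(|f_l\circ F-zf_l|^p-t^p|f_l|^p\bigr)\,d\omega<0.
\]
For $p=\infty$ it is equivalent to $\exists i\,\exists N\,\forall k\,\exists l:\Phi_{i,k}(f_l)<t-1/N$. In both cases apply Lemma~\ref{lem:quad} and merge adjacent existential quantifiers.
\end{proof}

\subsection{Tests For Measure-Preserving Maps}

\begin{proposition}\label{prop:mplevels}
Let $1\le p\le\infty$ and $t>0$. The condition $\nu_F(z)<t$ has level $2$ on $\Omega_\X^m$ and level $1$ on $\Omega_\X^{\alpha,m}$. If $\A$ is resolving and the information is exact, it has level $1$ on $\Omega_\X^m$.
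\end{proposition}

\begin{proof}
Put $\zeta_q=e^{2\pi i/q}$. Choose $\delta_{q,n}>0$ so that $B(\zeta_q,\delta_{q,n})$ contains no root of unity of order at most $n$, except possibly $\zeta_q$. We claim that $\nu_F(z)<t$ if and only if there are finite $q,n$ with
\begin{equation}\label{eq:mp}
\max\{\kappa_q(z),\ \kappa_\infty(z)+\pi/n\}<t\qquad\text{and}\qquad\nu_{F,2}(\zeta_q)<\delta_{q,n}.
\end{equation}
If $\nu_F(z)<t$, Proposition~\ref{prop:period} and \eqref{eq:kappa} give a finite $q$ with $E_q\subset\sap$ and $\kappa_q(z)<t$. Then \eqref{eq:mp} holds for large $n$.

Conversely, assume \eqref{eq:mp}. If some $\per(\xi_i)$ exceeds $n$, then $\nu_F(z)\le\kappa_\infty(z)+\pi/n<t$. Otherwise $\sap$ consists of roots of unity of order at most $n$, so it contains $\zeta_q$. Then $q$ divides some $\per(\xi_i)$, and $\nu_F(z)\le\kappa_q(z)<t$. This proves the claim. The first two assertions follow from Corollary~\ref{cor:levels} with $p=2$.

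With an exact resolving oracle, finitely many queries identify $F(x)$, which can be used as the next query point. So one can test whether $\per(\xi_i)=q$ and whether $\per(\xi_i)>q$. By Proposition~\ref{prop:period} and \eqref{eq:kappa}, $\nu_F(z)<t$ holds if and only if, for some $i$ and some finite $q$,
\[
\bigl[\per(\xi_i)=q\text{ and }\kappa_q(z)<t\bigr]\quad\text{or}\quad\bigl[\per(\xi_i)>q\text{ and }\kappa_\infty(z)+\pi/q<t\bigr].\qedhere
\]
\end{proof}

\section{SCI Upper Bounds And Lower Witnesses}

\begin{theorem}[SCI upper bounds]\label{thm:upper}
Let $\X$ be a compact metric space with a non-zero finite Borel measure, let $1\le p\le\infty$, and let $\varepsilon>0$. For every modulus $\alpha$ and every countable separating family $\A\subset C(\X)$, all memberships in Table~\ref{tab} hold, with exact information and with $\Delta_1$-information.

If $\A$ is resolving and the information is exact, then $\Rap$, $\Cap$ and $\sap$ all belong to $\Sigma_1^G$ on $\Omega_\X^m$.
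\end{theorem}

\begin{proof}
Suppose that the conditions $\nu_F(z)<t$ have level $k$. An open disc meets $\Rap$ if and only if it contains a rational point $z$ with $\nu_F(z)<\varepsilon$. So $\Rap\in\Sigma_k^G$ by Lemma~\ref{lem:levels}. For $\varepsilon\ge0$, the compact sets $R_{\mathrm{ap},\varepsilon+2^{-n}}$ decrease to $\Cap$ and hence converge to it in $\mathcal M_H$. Thus $\Cap$ and $\sap$ lie in $\Pi_{k+1}^G$. Corollary~\ref{cor:levels} and Theorem~\ref{thm:CR} now give the first two columns.

For measure-preserving maps, Proposition~\ref{prop:period} shows that $\Cap=\Rap$, and that $\sap$ meets $B(z,t)$ if and only if $\nu_{F,2}(z)<t$. Proposition~\ref{prop:mplevels} and Lemma~\ref{lem:levels} give the remaining assertions.
\end{proof}

The one-limit statement does not conflict with the lower bound for measure-preserving disc maps in \cite{CMS24}, which concerns inexact evaluations.

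For the lower bounds, give $\Can$ the Bernoulli$(\frac12,\frac12)$ measure $\omega$. The distance between two distinct points is $2^{-\ell}$, where $\ell$ is the length of their longest common prefix. Call an entry $\Sigma_k^G$ of Table~\ref{tab} \emph{sharp} if the problem is not in $\Pi_k^G$, and call an entry $\Pi_k^G$ sharp if the problem is not in $\Sigma_k^G$. A sharp entry has SCI exactly $k$.

\begin{theorem}[Sharpness]\label{thm:lower}
Let $\X=\Can$, $\alpha(t)=\sqrt{2t}$, $1\le p\le\infty$ and $0<\varepsilon<1/24$.
\begin{enumerate}
\item[i)] With exact information and any $\A$, the columns $\Omega_\Can$, $\Omega_\Can^\alpha$ and $\Omega_\Can^{\alpha,m}$ of Table~\ref{tab} are sharp. Moreover, none of the three targets is in $\Pi_1^G$ on $\Omega_\Can^m$.
\item[ii)] With exact information and a family $\A$ of locally constant functions, the column $\Omega_\Can^m$ is sharp as well.
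\item[iii)] With $\Delta_1$-information and any $\A$, all four columns are sharp.
\end{enumerate}
The restriction $\varepsilon<1/24$ is used only for $\Cap$ with finite $p$ in the first two columns. Elsewhere $0<\varepsilon<1$ suffices.
\end{theorem}

Part iii) follows from i) and ii). Indeed, for each $\varphi\in\A$ and each $n$, choose a locally constant function within $2^{-n}$ of $\varphi$. Exact evaluations of these functions are one admissible choice of $\Delta_1$-information. We prove i) and ii) in the rest of this section.

\subsection{Block Sums, Interpolation And Query Sets}

We write $x|_L$ for the first $L$ digits of $x$, $[w]$ for the cylinder of a word $w$, and $\oplus$ for digitwise addition modulo $2$.

Let $G_j\in\Omega_\Can$, $j\ge1$, have uniformly bounded densities. Their \emph{block sum} is
\[
F(0^{j-1}1t)=0^{j-1}1\,G_j(t),\qquad F(0^\infty)=0^\infty .
\]
It belongs to $\Omega_\Can$. Its Koopman operator is an $\ell^p$-direct sum, so
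\begin{equation}\label{eq:sum}
\nu_F=\inf_j\nu_{G_j}.
\end{equation}
Say that $G$ has \emph{delay $c$} if $x|_{2L+c}$ determines $G(x)|_L$ for every $L$. If each $G_j$ has delay $j$, then $F$ has delay $0$. Indeed, $F$ preserves $[0^L]$, and on a block $j\le L$ the first $2L$ digits of the argument contain $2(L-j)+j$ digits of $t$. A map of delay $0$ has modulus $\sqrt{2t}$.

A non-empty set $D\subset\Can$ is \emph{stable} if it is closed under $\oplus$, under adding or deleting a first digit, and under extracting the even-numbered digits. Every countable set lies in a countable stable set.

\begin{lemma}[Interpolation]\label{lem:interp}
Let $g\in\Omega_\Can^m$ and $m_0\ge0$. Let $x_1,\dots,x_s$ be distinct, and suppose that $y_l|_{m_0}=g(x_l)|_{m_0}$ for $l\le s$. Then there is $g'\in\Omega_\Can^m$ with $g'(x_l)=y_l$ for all $l\le s$ and $g'(x)|_{m_0}=g(x)|_{m_0}$ for all $x$. It preserves every stable set that contains the $x_l$ and the $y_l$.
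\end{lemma}

\begin{proof}
Choose $L$ so that the words $x_l|_L$ are distinct and $g(x)|_{m_0}$ takes a constant value $u_w$ on each cylinder $[w]$ of length $L$. Put $g'(wt)=u_w(t\oplus c_w)$. Here $c_w$ is determined by $g'(x_l)=y_l$ if $x_l\in[w]$, and $c_w=0^\infty$ otherwise. For $|u|=m_0$, the preimage of $[uv]$ has measure $\omega(g^{-1}[u])2^{-|v|}=\omega[uv]$. The last assertion is clear from the formula.
\end{proof}

Let $Q_\Gamma(F)$ be the finite set of points at which $\Gamma$ queries $F$. As $F$ varies, an adaptive algorithm may use uncountably many points. The following closure argument, of L\"owenheim--Skolem type, confines the relevant ones to a countable set.

\begin{lemma}[Countable query sets]\label{lem:query}
Consider a tower with exact information.
\begin{enumerate}
\item[i)] If the input class is $\Omega_\Can$, there is a countable stable $D$ such that $Q_\Gamma(F)\subset D$ for all base algorithms $\Gamma$ and all inputs with $F(D)\subset D$.
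\item[ii)] If the input class is $\Omega_\Can^m$ and $\A$ consists of locally constant functions, there is a countable stable $D$ such that $Q_\Gamma(F)\subset D$ for all base algorithms and all inputs.
\end{enumerate}
\end{lemma}

\begin{proof}
In case i), the \emph{record} of $F$ for $\Gamma$ is the restriction of $F$ to $Q_\Gamma(F)$. In case ii), it is the function $(x,j)\mapsto F(x)_j$ on $Q_\Gamma(F)\times\{1,\dots,\ell\}$, where $\ell$ digits determine all the queried observables.

Suppose that the records of $F$ and $F'$ agree wherever both are defined. Lemma~\ref{lem:interp} with $m_0=0$ gives $H\in\Omega_\Can^m$ consistent with both. Therefore
\begin{equation}\label{eq:amalg}
Q_\Gamma(F)=Q_\Gamma(H)=Q_\Gamma(F').
\end{equation}

A $D$-fragment is a restriction of a record in which every point of $\Can$ that occurs, as an argument or as a value, lies in $D$. If $D$ is countable, there are only countably many $D$-fragments. For each $\Gamma$ and each fragment $s$ of one of its records, fix an input $F_{\Gamma,s}$ whose record extends $s$. Construct increasing countable stable sets $D_n$ such that $D_{n+1}$ contains $Q_\Gamma(F_{\Gamma,s})$ for all $\Gamma$ and all its $D_n$-fragments $s$. Put $D=\bigcup_nD_n$.

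Given $F$, let $s$ be the part of its record with $x\in D$. This is a $D_n$-fragment for some $n$; in case i) we use $F(D)\subset D$ here. The record of $F_{\Gamma,s}$ extends $s$ and involves only arguments $x\in D$. So \eqref{eq:amalg} gives $Q_\Gamma(F)=Q_\Gamma(F_{\Gamma,s})\subset D$.
\end{proof}

\subsection{Boundary Blocks For Finite \texorpdfstring{$p$}{p}}

Let $L\ge2$, and let $W\subset[00]$ be a union of cylinders of length $L$. For $|w|=L$ define
\[
G_W(wt)=\begin{cases}1t,&[w]\subset W,\\0t,&\text{otherwise.}\end{cases}
\]
This map has delay $L$ and preserves stable sets. Its density is $2\omega(W)$ on $[1]$ and $2-2\omega(W)$ on $[0]$. In particular $\nu_{G_\emptyset}(0)=0$.

\begin{lemma}[Interior minima at a prescribed height]\label{lem:finite}
Let $1\le p<\infty$, $0\le\varepsilon<1/24$ and $B=B(0,1/4)$. There are maps $G^{(1)},G^{(2)},\dots$ of the form $G_W$ and a point $z_0\in B$ such that
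\[
\min_{\overline B}\nu_{G^{(d)}}>\varepsilon\quad\text{for all }d,\qquad\nu_{G^{(d)}}(z_0)\to\varepsilon.
\]
\end{lemma}

\begin{proof}
Let $|z|=1/4$ and $e=\|(\K_{G_W}-z)f\|_p$. Let $v_0,v_1$ be the norms of the restrictions of $f$ to $[0]$ and $[1]$. The function $\K_{G_W}f$ has norm $(1-2\omega(W))^{1/p}v_0\ge v_0/2$ on $[0]\setminus W$, and norm $v_0$ on $[1]$. Hence $e\ge v_0/4$ and $e\ge v_1/4-v_0$. This gives $\|f\|_p\le v_0+v_1\le24e$, so
\begin{equation}\label{eq:wall}
\nu_{G_W}\ge1/24\quad\text{on }\partial B,\text{ for every }W.
\end{equation}

Put $\mu(W)=\min_{\overline B}\nu_{G_W}$. We have $\mu(\emptyset)=0$. For $W=[00]$ the density is at least $1/2$, so $\mu([00])\ge2^{-1/p}-1/4\ge1/4$. Adding one cylinder of length $L$ to $W$ changes the operator, and hence $\mu$, by at most $\delta_L=2\cdot2^{(1-L)/p}$. Adding the cylinders one at a time, we find $W_L$ with $\varepsilon<\mu(W_L)\le\varepsilon+\delta_L$.

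Pass to a subsequence along which the minimizing points converge to some $z_0\in\overline B$. By the Lipschitz property, the lower norms at $z_0$ tend to $\varepsilon$. Finally \eqref{eq:wall} forces $z_0\in B$.
\end{proof}

\subsection{Blocks With Uncovered Sets For \texorpdfstring{$p=\infty$}{p=infinity}}

On $L^\infty$ only the null sets of $F_\#\omega$ matter. The next blocks encode a condition in whether the density vanishes on a set of positive measure.

Put $\ell_n=\lceil n/2\rceil+3$. An \emph{$n$-squeeze of depth $N\ge n$} is specified by a union $V$ of cylinders of length $N$ with $\omega(V)\le2^{-\ell_n}$. It is the map $J$ that is the identity on $V$ and satisfies
\[
J(wt)=w\,0^{\ell_n}t\qquad(|w|=N,\ [w]\not\subset V).
\]
It is $1$-Lipschitz, leaves the first $N$ digits unchanged and preserves stable sets. Its density is at most $2^{\ell_n}$, and its range has measure at most $2^{1-\ell_n}$. There are countably many squeezes. Every finite set is fixed pointwise by $n$-squeezes of arbitrarily large depth.

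Call a map \emph{$n$-full} if it lies in $\Omega_\Can^m$ and leaves the first $n$ digits unchanged. Call it \emph{$n$-thin} if it equals $J\circ g$ for an $n$-squeeze $J$ and an $n$-full map $g$.

Suppose that, for each $n\ge1$, we are given a map $h_n$ that is $n$-full or $n$-thin. Let $x^{\rm o}$ and $x^{\rm e}$ be the sequences of odd- and even-numbered digits of $x$. Define
\[
H(x)=h_n(x^{\rm e})\ \text{ if }x^{\rm o}\in[0^{n-1}1],\qquad H(x)=x^{\rm e}\ \text{ if }x^{\rm o}=0^\infty.
\]
The \emph{block of grade $d\ge1$} built from $(h_n)$ is
\begin{equation}\label{eq:block}
\begin{aligned}
G(0t)&=10\,H(t),&\qquad G(1^i0t)&=1^{i+1}0t\quad(1\le i\le d),\\
G(1^{d+1}0t)&=0t,&G(1^{d+2}t)&=1^{d+1}t.
\end{aligned}
\end{equation}

\begin{lemma}\label{lem:infty}
The map $G$ is continuous and $\rho_G\le48$. If all $h_n$ are $1$-Lipschitz, then $G$ has delay $d+2$. If some $h_n$ is $n$-full, then $\K_G$ is an isometry of $L^\infty$. If every $h_n$ is $n$-thin, then
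\begin{equation}\label{eq:depth}
\tfrac12(1-|z|)|z|^d\le\nu_{G,\infty}(z)\le|z|^d\qquad(|z|<1).
\end{equation}
\end{lemma}

\begin{proof}
If $x^{\rm o}\in[0^L]$, then $H(x)|_L=x^{\rm e}|_L$. This shows that $H$ is continuous, and that it has delay $0$ when the $h_n$ are $1$-Lipschitz. The corresponding claims for $G$ follow. Moreover,
\[
\rho_H=\sum_n2^{-n}\rho_{h_n}\le\sum_n2^{\ell_n-n}=24.
\]
The density of $G$ at $10t$ is $2\rho_H(t)$. Outside $[10]$ it is positive and at most $5/2$.

Let $\mathcal N=\{\rho_H=0\}$. If some $h_n$ is full, then $\mathcal N$ is null. In that case $\rho_G>0$ almost everywhere, and $\K_G$ is an isometry of $L^\infty$. If all $h_n$ are thin, then $\omega(\mathcal N)\ge1-\sum_n2^{1-\ell_n}=1/2$. Assume this from now on.

Put $A_i=\{1^i0t:t\in\mathcal N\}$ for $1\le i\le d$. Then $\K_G\mathbf 1_{A_1}=0$, and $\K_G\mathbf 1_{A_i}=\mathbf 1_{A_{i-1}}$ for $2\le i\le d$. The unit vector $f=\sum_{i=1}^dz^{i-1}\mathbf 1_{A_i}$ therefore satisfies $(\K_G-z)f=-z^d\mathbf 1_{A_d}$. This gives the upper bound.

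The cylinder $[1^{d+1}]$ is mapped onto $[0]\cup[1^{d+1}]$ with positive density. By induction from \eqref{eq:block}, the density of $(G^j)_\#\omega$ thus vanishes, up to null sets, exactly on $\bigcup_{i\le\min(j,d)}A_i$. Hence $\|\K_G^{d+1}f\|_\infty=\|\K_G^df\|_\infty$ for all $f$. With $r=|z|$ and $e=\|(\K_G-z)f\|_\infty$, we obtain
\[
(1-r)\|\K_G^df\|_\infty\le\|\K_G^d(\K_G-z)f\|_\infty\le e,\qquad\|\K_G^df-z^df\|_\infty\le\frac e{1-r}.
\]
So $r^d\|f\|_\infty\le2e/(1-r)$, which is the lower bound.
\end{proof}

\subsection{Lower Witnesses For The Nonsingular Classes}

We treat four cases together, indexed by $k$:
\[
\begin{array}{c|cccc}
k&1&2&3&4\\ \hline
\text{exponent}&p<\infty&p<\infty&p=\infty&p=\infty\\
\text{class}&\Omega_\Can^\alpha&\Omega_\Can&\Omega_\Can^\alpha&\Omega_\Can
\end{array}
\]
A block is \emph{idle} if its Koopman operator is an isometry of the given $L^p$, so that its lower norm is at least $1-|z|$. For finite $p$, fix any sequence $(G^{(d)})$ of maps of the form $G_W$, and call a block \emph{active of grade $d$} if it equals $G^{(d)}$. For $p=\infty$, a block is active of grade $d$ if it is given by \eqref{eq:block} with all $h_n$ thin.

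Assign distinct block positions $j(d,i)$ to the pairs $(d,i)\in\mathbb N^2$. Take $j(d,i)$ at least as large as a delay of $G^{(d)}$ if $p<\infty$, and at least $d+2$ if $p=\infty$. Unused positions carry the identity.

\begin{proposition}[Switching blocks]\label{prop:switch}
In case $k$, consider any tower with exact information and any sets $P_{d,i}\in\bP_{k-1}$. There are block sums $(F_a)_{a\in\Can}$ in the input class such that:
\begin{enumerate}
\item[i)] block $(d,i)$ of $F_a$ is active of grade $d$ if $a\in P_{d,i}$, and idle otherwise;
\item[ii)] $a\mapsto\Gamma(F_a)$ is locally constant for every base algorithm $\Gamma$.
\end{enumerate}
\end{proposition}

\begin{proof}
For ii), it suffices to find a set $D$ that contains every $Q_\Gamma(F_a)$ and such that $a\mapsto F_a(x)$ is locally constant for each $x\in D$. When $D$ is countable and stable, we enumerate it without repetition as $x_1,x_2,\dots$. The value of a block sum at a point of $D$ then involves at most one block, evaluated at a point of $D$. For blocks \eqref{eq:block} it involves at most one map $h_n$, again evaluated at a point of $D$. So we can construct each block, or each $h_n$, separately. All densities below are bounded by $48$.

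\step{Case $k=1$.}
Use $G^{(d)}$ if $a$ lies in the clopen set $P_{d,i}$, and the identity otherwise. Take $D=\Can$. The sum has delay $0$.

\step{Case $k=2$.}
Take $D$ from Lemma~\ref{lem:query}\,i). Use $G^{(d)}$ if $a$ lies in the closed set $P_{d,i}$. Otherwise let $s$ be least with $[a|_s]\cap P_{d,i}=\emptyset$. By Lemma~\ref{lem:interp} there is a measure-preserving map that preserves $D$ and agrees with $G^{(d)}$ at $x_1,\dots,x_s$. Use such a map, chosen to depend only on $d$ and $s$. The value of the block at $x_l$ then depends only on $a|_l$. Since $F_a(D)\subset D$, all query points lie in $D$.

\step{Case $k=3$.}
Consider all block sums of maps \eqref{eq:block} in which each $h_n$, in each block, is the identity or an $n$-squeeze. They have delay $0$, so they lie in $\Omega_\Can^\alpha$. For such an $F$, its values on $Q_\Gamma(F)$ depend on only finitely many of these choices. Any other member of the family with the same finitely many choices has the same query set. There are countably many finite lists of choices, so only countably many query sets occur. Let $D$ be a countable stable set containing all of them.

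Write $P_{d,i}=\bigcap_nO_n$ with $O_n$ open. If $a\notin O_n$, let $h_n$ be the identity. Otherwise let $s$ be least with $[a|_s]\subset O_n$, and let $h_n$ be an $n$-squeeze that fixes $x_1,\dots,x_s$ and depends only on $n$ and $s$. Then $h_n(x_l)$ depends only on $a|_l$. Lemma~\ref{lem:infty} gives i).

\step{Case $k=4$.}
Take $D$ from Lemma~\ref{lem:query}\,i), and write $P_{d,i}=\bigcap_nO_n$ with $O_n\in\bS_2$. Fix $n$. There is a continuous map $b:\Can\to\Can$ such that $a\in O_n$ if and only if $b(a)$ has finitely many ones \cite[\S23.A]{Kec95}.

We construct $n$-full maps $g_s$ that preserve $D$, and $n$-squeezes $J_s$ of depth $N_s$, depending only on $b(a)|_s$. Start with $g_0=\mathrm{id}$ and a fixed $n$-squeeze $J_0$. If $b(a)_s=0$, keep the previous maps. If $b(a)_s=1$, use Lemma~\ref{lem:interp} to choose $g_s$ with
\[
g_s(x_l)=J_{s-1}g_{s-1}(x_l)\quad(l\le s),\qquad g_s(x)|_{N_{s-1}}=g_{s-1}(x)|_{N_{s-1}}\quad(x\in\Can).
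\]
The lemma applies because $J_{s-1}$ leaves the first $N_{s-1}$ digits unchanged. Then choose $J_s$ of depth $N_s>N_{s-1}$ fixing $g_s(x_1),\dots,g_s(x_s)$.

Put $h_n=\lim_sJ_sg_s$. If $b(a)$ has finitely many ones, the sequence is eventually constant and $h_n$ is $n$-thin. Otherwise $N_s\to\infty$, and $g_s$ and $J_sg_s$ converge uniformly to the same limit. A uniform limit of measure-preserving maps preserves the measure, so $h_n$ is $n$-full.

In both cases $h_n(x_l)=J_lg_l(x_l)$. This point lies in $D$ and depends only on $b(a)|_l$. So $F_a(D)\subset D$, and ii) follows. Lemma~\ref{lem:infty} gives i).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,i) for $\Omega_\Can$ and $\Omega_\Can^\alpha$]
Let $k$ be as in the four cases above.

\step{Step 1: $\Rap\notin\Pi_k^G$ for $0<\varepsilon<1$.}
Suppose that a $\Pi_k^G$-tower exists. Choose $P\in\bS_k\setminus\bP_k$, and write $P=\bigcup_iP_i$ with $P_i\in\bP_{k-1}$. Apply Proposition~\ref{prop:switch} with $P_{d,i}=P_i$, taking $G^{(d)}=G_\emptyset$ when $p$ is finite.

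If $a\in P$, some block is active and $\nu_{F_a}(0)=0$. Otherwise all blocks are idle and $\nu_{F_a}(0)=1$. Thus $0\in\Rap$ if and only if $a\in P$. This contradicts Lemma~\ref{lem:borel}\,ii). By Theorem~\ref{thm:CR}, the conclusion also covers $\Cap$ when $p=\infty$.

\step{Step 2: the entries $\Pi_{k+1}^G$.}
Let $\Xi=\Cap$, where $0\le\varepsilon<1/24$ if $p<\infty$ and $\varepsilon=0$ if $p=\infty$. Suppose that $\Xi\in\Sigma_{k+1}^G$. Choose $P\in\bP_{k+1}\setminus\bS_{k+1}$, and write
\[
P=\bigcap_d\bigcup_iP_{d,i},\qquad P_{d,i}\in\bP_{k-1},
\]
with the inner unions decreasing in $d$. Apply Proposition~\ref{prop:switch}, using the maps of Lemma~\ref{lem:finite} when $p$ is finite. If $a\in P$, active blocks of every grade occur. If $a\notin P$, only finitely many grades occur.

For finite $p$, let $B=B(0,1/4)$. If $a\in P$, then \eqref{eq:sum} gives $\nu_{F_a}(z_0)\le\varepsilon$. If $a\notin P$, then $\nu_{F_a}>\varepsilon$ on $B$, because idle blocks have lower norm at least $3/4$ there.

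For $p=\infty$, let $B=B(1/2,1/4)$. By \eqref{eq:sum} and \eqref{eq:depth}, $\nu_{F_a}$ vanishes on $B$ if $a\in P$. Otherwise it has a positive lower bound on $B$.

In all cases, $\Xi(F_a)$ meets $B$ if and only if $a\in P$. This contradicts Lemma~\ref{lem:borel}\,i).
\end{proof}

\subsection{Lower Witnesses For The Measure-Preserving Classes}

By Proposition~\ref{prop:period}, it suffices here to consider $\Cap$ for $\varepsilon\ge0$.

\begin{proof}[End of the proof of Theorem~\ref{thm:lower}\,i)]
Let $F_a$ be the block sum whose $j$-th block flips the first digit if $a_j=1$, and is the identity otherwise. Then $F_a\in\Omega_\Can^{\alpha,m}$, and each value $F_a(x)$ depends on at most one digit of $a$.

If $a\ne0^\infty$, then $-1$ is an eigenvalue and $-1-\varepsilon\in\Cap$. If $a=0^\infty$, the lower norm at $-1-\varepsilon$ is $2+\varepsilon$. The set $\{a:a\ne0^\infty\}$ is not closed. So Lemma~\ref{lem:borel}\,ii) excludes $\Pi_1^G$ on both $\Omega_\Can^{\alpha,m}$ and $\Omega_\Can^m$.
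\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}\,ii)]
Suppose that a $\Pi_2^G$-tower exists on $\Omega_\Can^m$. Take $D=\{x_1,x_2,\dots\}$ from Lemma~\ref{lem:query}\,ii). Let $U$ be the binary odometer, a measure-preserving homeomorphism of $\Can$ without periodic points. For an involution $\eta$ of $\{0,1\}^L$, put
\[
F_\eta(wt)=\eta(w)\,U(t)\qquad(|w|=L).
\]
This map also preserves $\omega$ and has no periodic points.

\step{Step 1: refining an involution.}
Given $\eta$ and $s$, we find $L'>\max(L,s)$ and an involution $\eta'$ of $\{0,1\}^{L'}$ such that
\begin{equation}\label{eq:refine}
\eta'(w)|_L=\eta(w|_L)\quad\text{for all }w,\qquad F_{\eta'}(x_l)|_s=F_\eta(x_l)|_s\quad(l\le s).
\end{equation}
For large $L'$, the words $u_l=x_l|_{L'}$, $l\le s$, are distinct. Moreover, we can choose words $v_l$ of length $L'$ extending $F_\eta(x_l)|_{\max(L,s)}$ so that all $2s$ words are distinct. Let $\eta'$ exchange $u_l$ and $v_l$.

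If $w\in\{0,1\}^L$ and $\eta(w)\ne w$, then equally many extensions of $w$ and of $\eta(w)$ have been used. Pair off the remaining ones. If $\eta(w)=w$, let $\eta'$ fix the remaining extensions of $w$. Then \eqref{eq:refine} holds.

\step{Step 2: the coded maps.}
Let $\eta_0$ be the identity on $\{0,1\}$. Put $\eta_s=\eta_{s-1}$ if $a_s=0$. If $a_s=1$, obtain $\eta_s$ from $\eta_{s-1}$ by Step~1, with choices fixed in advance. By \eqref{eq:refine}, the maps $F_{\eta_s}$ converge uniformly to some $F_a\in\Omega_\Can^m$. The $j$-th digit of $F_a(x_l)$ depends only on $a|_{\max(j,l)}$. The observables are locally constant and all query points lie in $D$, so every base algorithm is locally constant in $a$.

\step{Step 3: spectral separation.}
Put $r=1+\varepsilon$ and $z=ir$. If $a$ has finitely many ones, then $F_a$ has no periodic points, and Proposition~\ref{prop:period} gives $\nu_{F_a}(z)=\varepsilon$.

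If $a$ has infinitely many ones, then $F_a$ induces an involution on words of arbitrarily large length. So $F_a^2=\mathrm{id}$, and $(\K_{F_a}+z)(\K_{F_a}-z)=(1+r^2)I$. Hence
\[
\nu_{F_a}(z)\ge\frac{1+r^2}{1+r}>r-1=\varepsilon.
\]
Thus $z\in\Cap$ if and only if $a$ has finitely many ones. These $a$ form a countable dense set, which is not $\bP_2$ by Baire's theorem. This contradicts Lemma~\ref{lem:borel}\,ii).
\end{proof}

\begin{corollary}[The no-modulus sharpness problem]
Let $1\le p\le\infty$, and consider $\sap$ on $\Omega_\X^m$.
\begin{enumerate}
\item[i)] On every $\X$ the problem belongs to $\Sigma_2^G$, so it never needs three limits.
\item[ii)] With an exact resolving oracle it belongs to $\Sigma_1^G\subset\Pi_2^G$.
\item[iii)] On the Cantor space with Bernoulli measure it does not belong to $\Pi_2^G$, either with $\Delta_1$-information or with exact evaluations of locally constant observables.
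\end{enumerate}
\end{corollary}

The cylinder indicators are Lipschitz and have dense span in $L^p$ for finite $p$. So the exact oracles in ii) and iii) are both permitted in \cite{Sor25}, and both answers to \cite[Problem~5.9]{Sor25} occur within that model.

\section{Conclusion And Outlook}

Table~\ref{tab} gives the worst-case number of limits for each target, each input class and each $1\le p\le\infty$. For measure-preserving maps the count is governed by periods and does not depend on $p$. For the nonsingular classes, passing from finite $p$ to $p=\infty$ costs two limits for $\Rap$ and $\sap$. It costs only one for $\Cap$, because the positive local minima of the lower norm disappear.

The following questions are not answered here.
\begin{itemize}
\item \textbf{Other state spaces.} Our witnesses live on the Cantor space. We do not know whether the four- and five-limit bounds on $L^\infty$ are attained on manifolds with volume measure.
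\item \textbf{Large $\varepsilon$.} The upper bounds hold for every $\varepsilon>0$. For finite $p$, we have not determined the full range of $\varepsilon$ in which $\Cap$ is harder than $\Rap$.
\item \textbf{Arithmetic towers.} Our lower bounds apply to every more restrictive type of algorithm. Arithmetic versions of the upper bounds would require effective descriptions of $\X$, $\omega$ and $\A$.
\end{itemize}

\begin{thebibliography}{BCHNS15}

\bibitem[BCHNS15]{BCHNS} J.~Ben-Artzi, M.~J. Colbrook, A.~C. Hansen, O.~Nevanlinna and M.~Seidel, \emph{Computing spectra -- on the Solvability Complexity Index hierarchy and towers of algorithms}, arXiv:1508.03280.

\bibitem[BCC25]{BCC25} N.~Boull\'e, M.~J. Colbrook and G.~Conradie, \emph{Convergent methods for Koopman operators on reproducing kernel Hilbert spaces}, arXiv:2506.15782.

\bibitem[Col24]{Col24} M.~J. Colbrook, \emph{On the computation of geometric features of spectra of linear operators on Hilbert spaces}, Found. Comput. Math. 24 (2024); arXiv:1908.09598.

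\bibitem[CMS24]{CMS24} M.~J. Colbrook, I.~Mezi\'c and A.~Stepanenko, \emph{Adversarial dynamical systems characterize when data-driven learning succeeds or fails} (earlier title: \emph{Limits and powers of Koopman learning}), arXiv:2407.06312.

\bibitem[CT24]{CT24} M.~J. Colbrook and A.~Townsend, \emph{Rigorous data-driven computation of spectral properties of Koopman operators for dynamical systems}, Comm. Pure Appl. Math. 77 (2024), 221--283.

\bibitem[Glo76]{Glo76} J.~Globevnik, \emph{Norm-constant analytic functions and equivalent norms}, Illinois J. Math. 20 (1976), 503--506.

\bibitem[Han11]{Han11} A.~C. Hansen, \emph{On the Solvability Complexity Index, the $n$-pseudospectrum and approximations of spectra of operators}, J. Amer. Math. Soc. 24 (2011), 81--124.

\bibitem[Kec95]{Kec95} A.~S. Kechris, \emph{Classical Descriptive Set Theory}, Springer, 1995.

\bibitem[KO21]{KO21} A.~Kitover and M.~Orhon, \emph{Spectrum of weighted composition operators, Part VII}, arXiv:2102.05205.

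\bibitem[Koo31]{Koo31} B.~O. Koopman, \emph{Hamiltonian systems and transformation in Hilbert space}, Proc. Natl. Acad. Sci. USA 17 (1931), 315--318.

\bibitem[Mez05]{Mez05} I.~Mezi\'c, \emph{Spectral properties of dynamical systems, model reduction and decompositions}, Nonlinear Dynam. 41 (2005), 309--325.

\bibitem[Nad98]{Nad98} M.~G. Nadkarni, \emph{Spectral Theory of Dynamical Systems}, Birkh\"auser, 1998.

\bibitem[Sha08]{Sha08} E.~Shargorodsky, \emph{On the level sets of the resolvent norm of a linear operator}, Bull. Lond. Math. Soc. 40 (2008), 493--504.

\bibitem[Sor25]{Sor25} C.~Sorg, \emph{Residual SCI upper bounds and lower witnesses for Koopman approximate point spectra in $L^p$ for $1<p<\infty$: extended version}, arXiv:2509.16016.

\bibitem[Sor26]{Sor26} C.~Sorg, \emph{Endpoint Koopman spectral computation: $L^1$ residual bounds, $L^\infty$ instability, and point-spectral SCI calibration families}, arXiv:2601.12044.

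\end{thebibliography}

\end{document}
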